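# Source Broadcasting to the Masses: Which Finite Sources Have a Bounded Separation Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sources the rate loss of source-channel separation stays bounded when neither the number of receivers nor the span of their rates is restricted. We answer this for memoryless finite-alphabet sources with one bounded distortion measure, sent over AWGN or binary symmetric broadcast channels.

Let $g(u)$ be the largest reduction in distortion obtainable from one fair sign whose conditional mean, given the source letter, is at most $u$ in magnitude. The loss is bounded if and only if $\int_0^1 g(u)u^{-3}du<\infty$. For finite reproduction alphabets, this means that the best blind guess is unique. Under Hamming distortion, every biased coin therefore has a bounded loss, while the fair coin does not.

For a coin of bias $\eta\le 1/2$ and rate span at most $\rho$, put $\sigma=\min(\rho,\eta^{-2})$. The worst loss is $\ln\sigma+O(1)$ over binary symmetric channels and $(2/\pi+o(1))\ln\sigma$ over AWGN channels, as $\sigma\to\infty$.

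## I. Introduction

### A. Background

Let $S$ be a memoryless source on $m$ letters, with distribution $p>0$ and distortion measure $d(s,\hat s)\in[0,1]$. The reproduction alphabet is arbitrary. We identify a reproduction letter with its vector $d(\cdot,\hat s)$ and assume that these vectors form a closed set.

A *best blind guess* is a minimizer $\hat s_0$ of $E\,d(S,\hat s)$. Its distortion $D_{\max}$ is assumed to exceed the least possible distortion $D_{\min}$. The rate-distortion function $R(D)$ is measured in nats.

An *instance* consists of a real AWGN broadcast channel with power $P$ and noise variances $N_1\le\dots\le N_T$, together with demands $D_{\min}\le D_1\le\dots\le D_T<D_{\max}$ on the expected distortions. We write $R_t=R(D_t)$ and call $R_1/R_T$ the *span*.

Let $r_J$ be the supremal rate, in source symbols per channel use, at which joint coding meets the demands. Encoders may be randomized. Let $r_S$ be the corresponding rate for separation, that is, successive refinement followed by an optimal broadcast channel code. The *loss* is $r_J/r_S$.

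Mendlovic and Feder [1] proved that for a successively refinable source and span $\rho$, the loss is at most $1+\ln\rho$, however large $T$ is. They argued that the span is moderate in practice, but their bound diverges with it.

### B. Contribution

We fix the source and ask whether its loss is bounded over *all* instances. Theorem 3 gives a necessary and sufficient condition, without assuming successive refinability. Theorem 4 finds the leading term of the worst loss for binary sources of bias at most $1/2$ under Hamming distortion. Theorem 5 gives the counterparts of both results for binary symmetric channels.

The bound of [1] compares separation with the point at which every receiver attains its own capacity. Separation really can be logarithmically far from that point, so we must show that joint coding is far from it too.

The main step is Theorem 1. It counts the source symbols about which a receiver is confident, and integrates this count over the noise variance. For every encoder, the integral is controlled by the transmitted energy. Point-to-point bounds give only a divergent integral.

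### Existing Work

The closest work is [1]. Tian *et al.* [4] prove approximate optimality of separation for quadratic and related distortion measures, with additive rate gaps or multiplicative distortion gaps. Such gaps do not control $r_J/r_S$ when some of the rates tend to zero.

The source broadcast converse of Reznic, Feder and Zamir [5] adapts Ozarow's auxiliary variable, and was extended in [4], [6]–[8]. At the core of these bounds is a requirement that certain rate tuples lie in the capacity region, to which [7] adds a source coding condition. Section IV-B shows that the capacity region alone cannot yield our result.

Distortion profiles over all noise levels are studied for Gaussian sources in [9], and graceful degradation over erasure channels in [10]. The value of weak information is a topic in economics going back to Radner and Stiglitz. De Lara and Gossner [11] distinguish the cases in which it is zero, linear or quadratic in the strength of the signal.

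We borrow from [5] the idea of using part of the source as an auxiliary variable. Our multiscale argument is inspired by Talagrand's removal of a logarithm in chaining for ellipsoids [12]. Fictitious Gaussian observations are an established proof device; see [13], [14].

### Paper outline

Section II proves two converse bounds for arbitrary encoders. Section III derives the loss bounds for the AWGN broadcast channel. Section IV discusses other channels and tightness, and Section V concludes.

## II. Converse Bounds over All Noise Levels

In this section $\xi_1,\dots,\xi_k$ are independent finite-valued variables with $Ee^{\theta\xi_i}\le e^{\theta^2/2}$ for all real $\theta$. By Hoeffding's lemma, this covers centered variables whose range has length at most 2. The channel input $X\in\mathbb R^n$ has an arbitrary joint law with $\xi$, and $E\|X\|^2\le\mathcal E$.

We couple all noise levels by setting $Y_N=X+B_N$, where $B$ is an independent standard Brownian motion. Put
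$$\bar\xi_i(N)=E[\xi_i\mid Y_N],\qquad \operatorname{mmse}(F\mid W)=E\|F-E[F\mid W]\|^2 .$$
The symbol $\lesssim$ hides absolute constants only.

### A. Standard Tools

The Donsker–Varadhan inequality gives, for any index set $G$, any law $Q$ of $\xi_G$, any vector $h$ and any $\theta>0$,
$$\langle E_Q\,\xi_G,h\rangle\le \frac1\theta D(Q\|P_{\xi_G})+\frac\theta2\|h\|^2. \tag{1}$$
Averaging over an observation $W$ and optimizing $\theta$ gives
$$E\langle\xi,h(W)\rangle\le\sqrt{2I(\xi;W)\,E\|h(W)\|^2}. \tag{2}$$

The I-MMSE formula [15] states that, for a standard Gaussian vector $Z$ independent of $(F,W)$,
$$I(F;\sqrt\gamma F+Z\mid W)=\frac12\int_0^\gamma\operatorname{mmse}(F\mid \sqrt tF+Z,W)\,dt .$$
The integrand is nonincreasing. We need two consequences, the first of which is the familiar wideband broadcast converse.

**Lemma 1.** *Let each of $U_0,\dots,U_{J-1}$ be a function of its successor, with $(X,U_J)$ independent of $B$. If $N_1\ge\dots\ge N_J$, then*
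$$\sum_{j=1}^J N_j\,I(U_j;Y_{N_j}\mid U_{j-1})\le\mathcal E/2 .$$

*Proof.* By I-MMSE, $\psi_j(N)=N\,I(X;Y_N\mid U_j)$ is nondecreasing in $N$ and lies in $[0,\mathcal E/2]$. The $j$-th term equals $\psi_{j-1}(N_j)-\psi_j(N_j)$. Since $\psi_j(N_j)\ge\psi_j(N_{j+1})$, the sum is at most $\psi_0(N_1)$. ∎

A *probe* is a sequence $V_j=(V_{j-1},F_j+Z_j)$ with $V_0$ constant. Here $F_j$ is a bounded function of $(X,V_{j-1})$, and the $Z_j$ are fresh standard Gaussian vectors. Write $I_j=I(X;V_j\mid V_{j-1})$.

**Lemma 2.** *Every probe satisfies $I_j\le\frac12E\|F_j\|^2$ and, for every $N$,*
$$\tfrac12\operatorname{mmse}(F_j\mid V_j)\le I_j\le I(V_j;Y_N\mid V_{j-1})+\tfrac12\operatorname{mmse}(F_j\mid V_{j-1},Y_N).$$

*Proof.* The probe is independent of $Y_N$ given $X$, so
$$I_j=I(V_j;Y_N\mid V_{j-1})+I(X;V_j\mid V_{j-1},Y_N).$$
Apply I-MMSE to $I_j$ and to the last term, bounding the integrand by its endpoint values. ∎

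Finally, let $\mathsf O_\kappa f(z)=Ef(\kappa z+\sqrt{1-\kappa^2}\,Z)$. This operator multiplies the Hermite component of degree $\ell$ by $\kappa^\ell$. Nelson's hypercontractive inequality [16] gives $\|\mathsf O_{1/\sqrt2}f\|_2\le\|f\|_{3/2}$ under the standard Gaussian measure.

For $N'<N$, on the event $X=x$,
$$E[\phi(Y_N)\mid Y_{N'}]=\mathsf O_\kappa f\big(B_{N'}/\sqrt{N'}\big),\quad \kappa=\sqrt{N'/N},\quad f(z)=\phi(x+\sqrt N z). \tag{3}$$

### B. A Bound on Confident Decisions

Inequality (1) gives $\sum_iE(\bar\xi_i(N)-\eta)_+\le\mathcal E/(4\eta N)$ at each noise level. The next theorem shows that a single encoder cannot come near this bound at many well-separated levels.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\eta>0$,*
$$\int_0^\infty\sum_{i=1}^kE\big(\bar\xi_i(N)-\eta\big)_+\,dN\le \frac{C\mathcal E}{\eta}. \tag{4}$$
*Consequently, for every $u>0$,*
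$$\int_0^\infty\sum_{i=1}^k\Pr\big(|\bar\xi_i(N)|>u\big)\,dN\le\frac{8C\mathcal E}{u^2}. \tag{5}$$

In a layered code, each symbol is protected up to a fixed noise level, and Lemma 1 charges it energy in proportion to that level. For an arbitrary code we define a substitute $\tau_i$ for this level, which may depend on the whole input. We learn $\tau_i$ with an inexpensive probe, and then reveal $\xi_i$ at the level found.

*Proof.* Denote the integrand of (4) by $\Delta(N)$. It is nonincreasing by Jensen's inequality. Fix a grid $N_j=2^{1-j}N_1$, $1\le j\le J$, and abbreviate $Y_{N_j}$ to $Y_j$. Put $\phi_{ij}=\mathbf 1\{\bar\xi_i(N_j)>\eta\}$ for $j<J$, and $\phi_{iJ}=1$. Define
$$a_{ij}=E[\phi_{ij}\mid X],\qquad \tau_i=\sum_jN_ja_{ij},\qquad M=\sum_iE\tau_i .$$
Then $N_J\le\tau_i\le2N_1$, and
$$\int_{N_{J-1}}^{2N_1}\Delta(N)\,dN\le\sum_{j<J}N_j\Delta(N_j)=E\langle\xi,\tau\rangle-\eta M+\eta kN_J .$$
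We will prove that, for an absolute constant $C_0$ and all $\lambda>0$,
$$E\langle\xi,\tau\rangle\le C_0(\mathcal E/\lambda+\lambda M). \tag{6}$$
Choosing $\lambda=\eta/C_0$, and letting $J\to\infty$ and then $N_1\to\infty$, gives (4). Applying (4) to $\xi$ and $-\xi$ with $\eta=u/2$ gives (5).

*Step 1: estimating $\tau_i$ from the channel output.* Put $\hat\tau_{ij}=\sum_{l<j}N_lE[\phi_{il}\mid Y_j]$. We claim that
$$E[(\hat\tau_{ij}-\tau_i)^2\mid X]\le150\,\tau_i^{4/3}N_j^{2/3}. \tag{7}$$

Condition on $X$. For $l<j$, use (3) with $\kappa=\sqrt{N_j/N_l}\le1/\sqrt2$, and factor $\mathsf O_\kappa=\mathsf O_{\sqrt2\kappa}\mathsf O_{1/\sqrt2}$. The standard deviation of $E[\phi_{il}\mid Y_j]$ is then at most
$$\sqrt2\,\kappa\,\|\mathsf O_{1/\sqrt2}f\|_2\le\sqrt2\,\kappa\,a_{il}^{2/3}\le\sqrt{2N_j/N_l}\,(\tau_i/N_l)^{2/3}.$$
By Minkowski's inequality, the standard deviation of $\hat\tau_{ij}$ is at most
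$$\sqrt{2N_j}\,\tau_i^{2/3}\sum_{l<j}N_l^{-1/6}\le12\,\tau_i^{2/3}N_j^{1/3}.$$
Its bias has magnitude $\sum_{l\ge j}N_la_{il}\le\min(\tau_i,2N_j)\le2\tau_i^{2/3}N_j^{1/3}$. This proves (7).

*Step 2: assigning a level to each symbol.* Define a probe and stopping times recursively by
$$F_{ij}=\frac{\lambda\tau_i}{N_j}\mathbf 1\{\nu_i\ge j\},\qquad \mu_{ij}=E[\tau_i\mid V_j],\qquad \nu_i=\min\{j\ge1:\mu_{ij}\ge N_j\}.$$
The event $\{\nu_i\ge j\}$ is determined by $V_{j-1}$. Also $\nu_i\le J$, because $\tau_i\ge N_J$. Optional stopping gives
$$\sum_iEN_{\nu_i}\le\sum_iE\mu_{i\nu_i}=M. \tag{8}$$

Set $\mathcal I=\sum_jN_jI_j$ and $H=\sum_iE[\tau_i^2/N_{\nu_i}]$. Both are finite, and we bound each in terms of the other. Let
$$q_j=\frac1{N_j}\sum_iE\big[\mathbf 1\{\nu_i\ge j\}(\tau_i-\mu_{i,j-1})^2\big].$$
On $\{\nu_i=j\}$ we have $\mu_{i,j-1}\le2N_j$, including when $j=1$. Hence $\tau_i^2\le8N_j^2+2(\tau_i-\mu_{i,j-1})^2$ on this event, and (8) gives $H\le8M+2\sum_jq_j$.

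Since $\tau_i\le2N_1$, we have $q_1\le2M$. The lower bound in Lemma 2 gives $N_jI_j\ge\lambda^2q_{j+1}/4$ for $j<J$. Thus
$$H\le12M+8\mathcal I/\lambda^2. \tag{9}$$

For the other direction, apply the upper bound in Lemma 2 with $N=N_j$, estimating $\tau_i$ by $\hat\tau_{ij}$. The probe is independent of $B$ given $X$, so (7) also holds conditionally on $(X,V_J)$. Lemma 1 and Hölder's inequality give
$$\begin{aligned}\mathcal I&\le\frac{\mathcal E}2+75\lambda^2\sum_iE\Big[\tau_i^{4/3}\sum_{j\le\nu_i}N_j^{-1/3}\Big]\\&\le\frac{\mathcal E}2+375\lambda^2\sum_iE\big[\tau_i^{4/3}N_{\nu_i}^{-1/3}\big]\le\frac{\mathcal E}2+375\lambda^2M^{2/3}H^{1/3}.\end{aligned}$$
Substitute this in (9) and absorb the factor $H^{1/3}$ by Young's inequality. We obtain
$$H\lesssim M+\mathcal E/\lambda^2,\qquad \sum_jN_jI(X;V_j)\le2\mathcal I\lesssim\mathcal E+\lambda^2M. \tag{10}$$

*Step 3: revealing the symbols.* Let $G_j=\{i:\nu_i=j\}$ and $U_j=(V_j,\xi_{G_1},\dots,\xi_{G_j})$, with $U_0$ constant. Let $\Gamma_{jl}$ be the expected divergence of the law of $\xi_{G_j}$ given $(U_{j-1},V_j,Y_l)$ from the product of its prior marginals. Then
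$$\Gamma_{jl}\le I(U_j;Y_l\mid U_{j-1})+I(X;V_j).$$

To see this, write $\Gamma_{jl}$ as $I(\xi_{G_j};Y_l\mid U_{j-1},V_j)$ plus the same expected divergence without $Y_l$. The first term is at most $I(U_j;Y_l\mid U_{j-1})$. Given $V_j=v$, the sets $G_1,\dots,G_j$ are fixed and disjoint. Since $P_\xi$ is a product, the remaining divergence is one term in the chain rule for $D(P_{\xi|V_j=v}\|P_\xi)$. Its average is therefore at most $I(\xi;V_j)\le I(X;V_j)$.

For each integer $b\ge0$, Lemma 1 with the levels $N_{j+b}$, together with (10), now gives
$$\sum_{j\le J-b}N_{j+b}\,\Gamma_{j,j+b}\lesssim\mathcal E+\lambda^2M. \tag{11}$$

For every $j$, the variable $\hat\tau_{ij}+\sum_{l\ge j}N_l\phi_{il}$ has conditional mean $\tau_i$ given $(\xi,X,V_J)$. Therefore
$$E\langle\xi,\tau\rangle=\sum_jE\sum_{i\in G_j}\xi_i\hat\tau_{ij}+\sum_{b\ge0}\ \sum_{j\le J-b}N_{j+b}\,E\sum_{i\in G_j}\xi_i\phi_{i,j+b}.$$

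In the first sum, apply (1) conditionally on $(U_{j-1},V_j,Y_j)$, with $\theta=\lambda/N_j$. By (7), $E[\hat\tau_{ij}^2\mid X,V_J]\lesssim\tau_i^2+N_j^2$. Using (8), (10) and (11), this sum is
$$\lesssim\frac1\lambda\sum_jN_j\Gamma_{jj}+\lambda(H+M)\lesssim\mathcal E/\lambda+\lambda M.$$

In the term indexed by $b$, apply (1) conditionally on $(U_{j-1},V_j,Y_{j+b})$, with $\theta=2^{b/2}\lambda$. That term is at most
$$2^{-b/2}\Big(\frac1\lambda\sum_jN_{j+b}\Gamma_{j,j+b}+\frac\lambda2\sum_iEN_{\nu_i}\Big)\lesssim2^{-b/2}(\mathcal E/\lambda+\lambda M).$$
Summing over $b$ proves (6). ∎

### C. A Bound on Hard Decisions

Inequality (2) gives $\frac1k\sum_iE|\bar\xi_i(N)|\le\sqrt{\mathcal E/(kN)}$. At low SNR, uncoded fair signs attain only $\sqrt{2/\pi}$ of this. We show that coding can recover a fixed part of this penalty only on a set of SNR values whose total length in decibels is bounded.

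**Theorem 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*
$$\frac1k\sum_iE|\bar\xi_i(N)|\le\Big(\sqrt{2/\pi}+\epsilon\Big)\sqrt{\frac{\mathcal E}{kN}} \tag{12}$$
*holds for all $N$ outside a set of $dN/N$-measure at most $C_\epsilon$.*

*Proof.* Fix $K>1$ and a finite dyadic grid $N_j$ as above. Put $\gamma_j=\mathcal E/(kN_j)$. Let $\phi_j\in\{\pm1\}^k$ be the signs of $\bar\xi(N_j)$, and define
$$a_j=E[\phi_j\mid X],\qquad b_j^L=E[\phi_j\mid Y_{N_j/L}]\quad(L>1).$$
The first Hermite component of a function bounded by 1 has squared norm at most $(E|Z_1|)^2=2/\pi$, where $Z_1$ is a scalar standard Gaussian. Hence (3) gives $E[b_j^L\mid X]=a_j$ and
$$\frac1kE\|b_j^L-a_j\|^2\le\min\Big(\frac1L,\ \frac2{\pi L}+\frac1{L^2}\Big). \tag{13}$$

Use the probe $F_j=\sqrt{\gamma_j}\,a_j/K$. Summing $I_l\le k\gamma_l/(2K^2)$ over $l\le j$ gives $I(X;V_j)\le k\gamma_j/K^2$.

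Let $\mu_j=E[a_j\mid V_j]$ and $e_j=E\|a_j-\mu_j\|^2/k$. Lemma 2 and (13) with $L=K^2$ give
$$\frac{\mathcal E}{2K^4}\,(e_j-K^{-2})\le\frac{N_j}{K^2}\,I(V_j;Y_{N_j/K^2}\mid V_{j-1}).$$
By Lemma 1, $\sum_j(e_j-K^{-2})_+\le K^4$. So $e_j\le2K^{-2}$ for all but at most $K^6$ indices. For each of the remaining indices,
$$E\|b_j^K-\mu_j\|^2\le k\Big(\frac2{\pi K}+\frac3{K^2}\Big),\qquad I(\xi;V_j,Y_{N_j/K})\le k\gamma_j\Big(\frac1{K^2}+\frac K2\Big).$$

Now $E\langle\xi,\phi_j\rangle=E\langle\xi,\mu_j\rangle+E\langle\xi,b_j^K-\mu_j\rangle$. Applying (2) to both terms yields
$$\sum_iE|\bar\xi_i(N_j)|\le k\sqrt{\gamma_j}\left[\frac{\sqrt2}K+\sqrt{\Big(1+\frac2{K^3}\Big)\Big(\frac2\pi+\frac3K\Big)}\right].$$
For $K$ large enough in terms of $\epsilon$, this is (12). Thus every dyadic grid contains at most $K^6$ violations. Averaging over the offset of the grid gives $C_\epsilon=K^6\ln2$. ∎

## III. Multiplicative Rate Bounds for the AWGN Broadcast Channel

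### A. The Loss as an Area

We return to an instance with $N_1\le\dots\le N_T$, and set $N_0=0$. Let $R^*(N)=R_t$ on $(N_{t-1},N_t]$, and $R^*(N)=0$ for $N>N_T$. Define
$$A=\frac{2r_J}P\int_0^\infty R^*(N)\,dN .$$

**Lemma 3.** *We have $A\le r_J/r_S\le4(A+2)$. The factor 4 can be dropped for a successively refinable source.*

*Proof.* Let $\beta_1\ge\dots\ge\beta_T$ be the total rates decoded by the receivers. The capacity region [3] is described by
$$\sum_t(N_t-N_{t-1})(e^{2\beta_t}-1)\le P.$$
Separation requires $\beta_t\ge r_SR_t$, so $e^x-1\ge x$ gives the lower bound.

For the upper bound, put $f=2r_JR^*$ and $\theta=1/(A+2)\le1/2$. The point-to-point converse gives $f(N)\le\ln(1+P/N)$. Comparing power series,
$$e^{\theta f}-1\le\theta f+4\theta^2(e^{f/2}-1-f/2).$$
Since $\int_0^\infty\big[\sqrt{1+1/x}-1-\frac12\ln(1+1/x)\big]dx=\ln2$, we get
$$\int_0^\infty(e^{\theta f}-1)\,dN\le P(\theta A+4\theta^2\ln2)\le P.$$
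Thus the rates $\beta_t=\theta r_JR_t$ are achievable, which suffices for a refinable source.

For a general source we use the standard doubling argument. Round each $R_t$ up to an integer power of 2, and make one ordinary rate-distortion description for each power that occurs. Receiver $t$ decodes its own description and all smaller ones, at total rate below $4R_t$. ∎

To bound $A$, we apply Section II to codes that meet the demands with $\mathcal E=kP/r_J$. We omit the vanishing slack in rate and distortion, which is harmless because $R(D)$ is continuous.

### B. A Source-Oriented Test

For a function $f$ with $Ef(S)=0$, define
$$\Psi(f)=\max_{\hat s}E\big[(1+f(S))\,(d(S,\hat s_0)-d(S,\hat s))\big].$$
An observation that changes $p$ into the random posterior $p(1+F)$ reduces the optimal distortion by $E\Psi(F)$. A fair sign with conditional mean $f(S)$ produces the posteriors $p(1\pm f)$. The function in the abstract is therefore
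$$g(u)=\max_{Ef=0,\ \|f\|_\infty\le u}\tfrac12\big(\Psi(f)+\Psi(-f)\big),$$
and we use this formula for all $u\ge0$.

The function $\Psi$ is convex, with $0\le\Psi(f)\le\|f\|_\infty$. Hence $g$ is convex and nondecreasing, $0\le g(u)\le u$, and $\Psi(f)\le2g(\|f\|_\infty)$.

**Theorem 3.** *The loss of a source as in Section I-A is bounded over all AWGN instances if and only if*
$$\int_0^1\frac{g(u)}{u^3}\,du<\infty. \tag{14}$$

*Proof.* Suppose that (14) holds. Fix an encoder of $k$ symbols, and let $D(N)$ be the least distortion attainable from $Y_N$. The posterior of $S_i$ is $p(1+F_i)$, where $F_i(s)=\bar\xi_i(N)/p(s)$ for $\xi_i=\mathbf 1\{S_i=s\}-p(s)$.

Apply (5) for each letter $s$. With $C_p=8C\sum_sp(s)^{-2}$, a union bound gives
$$\int_0^\infty\sum_i\Pr(\|F_i\|_\infty>u)\,dN\le C_p\mathcal E/u^2 .$$
Consequently,
$$k\int_0^\infty(D_{\max}-D(N))\,dN\le2C_p\mathcal E\int_0^\infty\frac{g'(u)}{u^2}\,du=4C_p\mathcal E\int_0^\infty\frac{g(u)}{u^3}\,du .$$
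The last integral is finite because $g(u)\le u$. By convexity,
$$R(D)\le(\ln m)\,\frac{D_{\max}-D}{D_{\max}-D_{\min}}.$$
Since $R^*(N)\le R(D(N))$, the area $A$ is bounded by a constant depending only on $(p,d)$. Lemma 3 then bounds the loss.

Now suppose that (14) fails, so that $g(u)>0$ for all $u>0$. Put
$$f_s=\mathbf 1_{\{s\}}-p(s),\qquad g_s(u)=\tfrac12\big(\Psi(uf_s)+\Psi(-uf_s)\big).$$
Every centered $f$ equals $\sum_sf(s)f_s$, so convexity gives $g(u)\le\max_sg_s(mu)$.

For each source symbol, transmit $m$ random signs $X_s$ with $E[X_s\mid S]=f_s(S)$. This uses power 1 and rate $1/m$. At noise level $N\ge1$, the sign of the $s$-th output has conditional mean $\delta f_s(S)$, where
$$\delta=\Pr(|Z|\le N^{-1/2})\ge\tfrac12N^{-1/2}.$$
The receiver can thus attain distortion $D_{\max}-g(u)$ with $u=1/(2m\sqrt N)$.

Write $\bar R(u)=R(D_{\max}-g(u))$. Placing receivers densely over longer and longer intervals makes $A$ unbounded, provided that
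$$\int_0^{1/(2m)}\bar R(u)\,u^{-3}\,du=\infty. \tag{15}$$

To prove (15), let $K(u)=\max_{v\ge u}g(v)/v^2$. For all $v\ge0$,
$$g(v)\le g(4v)/4\le g(u)/4+4K(u)v^2.$$
Take a test channel attaining $\bar R(u)$, with posterior $p(1+F)$. Then $g(u)\le2Eg(\|F\|_\infty)$, and Pinsker's inequality gives $E\|F\|_\infty^2\le\bar R(u)/(2p_{\min}^2)$. Combining these,
$$\bar R(u)\ge\frac{p_{\min}^2\,g(u)}{8K(u)}.$$

If $K$ is bounded, (15) follows at once. Otherwise there are arbitrarily small $v$ with $K(v)=g(v)/v^2$, and for these $\bar R(v)\ge p_{\min}^2v^2/8$. Since $\bar R$ is nondecreasing, each such interval $[v,2v]$ contributes at least $3p_{\min}^2/64$. So (15) holds in this case too. ∎

**Corollary 1.** *With a finite reproduction alphabet, the loss is bounded over all AWGN instances if and only if the best blind guess is unique.*

*Proof.* If the guess is unique, then $\Psi$ and $g$ vanish near zero. If $\hat s_1$ is a second best guess, then $w=d(\cdot,\hat s_0)-d(\cdot,\hat s_1)$ is centered and nonzero. In that case $g(u)\ge\Psi(uw)/2\ge u\,Ew(S)^2/2$. ∎

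Uniqueness is not enough for infinite reproduction alphabets. A finite source in $[0,1]$ under squared error, with reproductions in $[0,1]$, has $g(u)$ proportional to $u^2$ for $u\le1$. Its loss is unbounded.

### C. Binary Sources

Let $\Pr(S=1)=(1-\eta)/2$, with Hamming distortion. We call $\eta$ the *bias*. This source is successively refinable [2]. For $\eta\le\delta\le1$,
$$R\Big(\frac{1-\delta}2\Big)=c(\delta)-c(\eta),\qquad c(\delta)=\sum_{\ell\ge1}\frac{\delta^{2\ell}}{2\ell(2\ell-1)}.$$
Here $c(\delta)$ is the capacity of the binary symmetric channel with crossover probability $(1-\delta)/2$.

**Theorem 4.** *Let $0\le\eta\le1/2$ and $1\le\rho\le\infty$, with $\sigma=\min(\rho,\eta^{-2})$ finite. The supremum of the loss over AWGN instances of span at most $\rho$ is*
$$\Big(\frac2\pi+o(1)\Big)\ln\sigma\qquad\text{as }\sigma\to\infty,$$
*uniformly in $\eta$ and $\rho$.*

*Proof.* By Lemma 3 it suffices to estimate $A$. With $\gamma=P/(r_JN)$,
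$$A=\int_0^\infty\frac{2R^*}{\gamma}\,\frac{d\gamma}\gamma,\qquad 2R^*\le\gamma .$$
Write $R^*(N)=c(\delta)-c(\eta)$ with $\delta\ge\eta$, and put $\xi_i=2S_i-1+\eta$. A code meeting the demands satisfies
$$\delta\le\frac1k\sum_iE|\bar\xi_i(N)-\eta|=\eta+\frac2k\sum_iE(\bar\xi_i(N)-\eta)_+ . \tag{16}$$

The range $\gamma\ge2R_1$ contributes at most 1 to $A$. On the range $\gamma<2R_T$ we have $R^*=0$.

If $\gamma\le\eta^2$, then $(\delta^2-\eta^2)/2\le R^*\le\eta^2/2$. So $\delta\le\sqrt2\,\eta$ and $c'(\delta)=\operatorname{artanh}\delta\le2\eta$. Hence
$$R^*\le2\eta(\delta-\eta). \tag{17}$$
By (16) and Theorem 1, this range contributes at most $8C$.

The remaining interval is $[\max(\eta^2,2R_T),\,2R_1]$, of logarithmic length at most $\ln(2\sigma)$. Discard from it the exceptional set of Theorem 2, and all points outside $[\eta^2/\epsilon^2,\epsilon]$. The discarded part contributes at most a constant depending on $\epsilon$.

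On the rest, (12) and (16) give $\delta\le(\sqrt{2/\pi}+2\epsilon)\sqrt\gamma$, so $2R^*/\gamma\le2/\pi+O(\epsilon)$. This proves the upper bound.

For the lower bound, transmit $2S-1$ uncoded and decode by the sign. Then $\delta=\Pr(|Z|\le N^{-1/2})$. Place receivers densely in $[1/\epsilon,\epsilon\sigma]$, where
$$c(\delta)-c(\eta)=\frac{1+O(\epsilon)}{\pi N}.$$
For small $\epsilon$ the span is at most $2\epsilon^2\sigma\le\rho$, and $A\ge(2/\pi-O(\epsilon))\ln(\epsilon^2\sigma)$. ∎

## IV. Discussion

### A. Binary Symmetric Broadcast Channel

A weak binary symmetric channel is a degraded version of a Gaussian channel of comparable capacity. This lets us transfer Theorem 1.

**Theorem 5.** *Theorem 3 and Corollary 1 also hold for binary symmetric broadcast channels. For the source and parameters of Theorem 4, the worst loss over these channels is $\ln\sigma+O(1)$, with an absolute implied constant.*

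*Proof.* Write the crossover probabilities as $(1-N_t^{-1/2})/2$, with $N_t\ge1$. Define $R^*$ and $A$ as before, with $P=1$. We first show that
$$A-2\ln2\le r_J/r_S\le4A, \tag{18}$$
where again the factor 4 can be dropped for refinable sources.

Since $c(N^{-1/2})\ge1/(2N)$, the time-sharing scheme of [1] needs at most $2\int R^*dN$ channel uses per source symbol. Together with doubling, this gives the upper bound.

For the lower bound, the layer rates of a broadcast code are at most $I(U_t;Y_t\mid U_{t+1})$ for some Markov chain $U_T-\dots-U_1=X\in\{\pm1\}$, with $U_{T+1}$ constant [3]. Here $Y_t$ is the output of receiver $t$. Put $\mu_t=E[X\mid U_t]$. Since $c''(x)=1/(1-x^2)$,
$$I(U_t;Y_t\mid U_{t+1})=Ec\Big(\frac{\mu_t}{\sqrt{N_t}}\Big)-Ec\Big(\frac{\mu_{t+1}}{\sqrt{N_t}}\Big)\le\frac{E(\mu_t-\mu_{t+1})^2}{2(N_t-1)}.$$
The numerators sum to at most 1, so summation by parts gives $2r_S\int_1^\infty R^*dN\le1$. Also $r_JR^*\le\ln2$ everywhere. This proves (18).

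For $N\ge4$ we have $\Pr(|Z|\le2N^{-1/2})\ge N^{-1/2}$. A receiver with parameter at least $N$ can therefore be simulated from the Gaussian output $Y_{N/4}$. The range $N\le4$ contributes at most $8\ln2$ to $A$, so the sufficiency proof of Theorem 3 applies. Its necessity proof used only binary inputs and output signs, and applies as well.

For the coin, [1] gives the upper bound $1+\ln\rho$. If $\eta>0$, put $N_*=4\max(1,1/r_J)$ and split $A$ into three ranges.

- For $N\le N_*$, use $R^*\le\min(1,1/r_J)\ln2$. The contribution is at most $8\ln2$.
- For $N_*\le N\le N_*/\eta^2$, use $2r_JR^*\le2c(N^{-1/2})\le N^{-1}+N^{-2}$. The contribution is at most $\ln\eta^{-2}+1$.
- For larger $N$ we have $R^*\le\eta^2/2$, so (17) holds. By (16) at noise level $N/4$ and Theorem 1, the contribution is at most $32C$.

For the lower bound we may assume $\sigma>4$. Transmit uncoded to receivers placed densely in $[1,\sigma/4]$. Their rates are
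$$c(N^{-1/2})-c(\eta)\ge\frac1{2N}-\frac1\sigma\ge\frac1\sigma .$$
The span is at most $\sigma$, and $A\ge\ln\sigma-O(1)$. ∎

### B. Erasure Broadcast Channel

The test (14) does not extend to all degraded channels. Send a coin of bias $0<\eta<1$ uncoded to receivers that see each symbol with probability $1/N$. They attain $\delta=\eta+(1-\eta)/N$, and hence a rate-distortion value of at least $\eta(1-\eta)/N$.

Time-sharing achieves the capacity region of this channel, so $1/r_S=\int R^*dN/\ln2$. With receivers placed densely in $[1,N_T]$, this grows like $\ln N_T$. The loss of the biased coin is now unbounded.

The AWGN broadcast channel with the same individual capacities has a capacity region containing that of the erasure channel. Consider any converse that only requires rate tuples derived from the source and its reconstructions to lie in the capacity region. It must allow the above demands at rate 1 over the AWGN channel too. Separation attains only a vanishing rate there, so such a converse cannot prove Theorem 3.

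The additional property of Gaussian noise used here is hypercontractivity. With the exponent $1/2$ in place of $2/3$, the geometric sum in Step 1 of Theorem 1 would instead grow with the number of levels.

### C. Tightness

The order $1/\eta$ in Theorem 1 is optimal. For one uncoded fair sign and $\eta\le1/4$, the sign decoder gives $E(\bar\xi(N)-\eta)_+\ge\eta/2$ whenever $N\le1/(16\eta^2)$. The integral in (4) is then at least $1/(32\eta)$.

The same encoder shows that $\sqrt{2/\pi}$ cannot be lowered in Theorem 2.

## V. Conclusions and Future Work

For finite sources with bounded distortion, over AWGN and binary symmetric broadcast channels, the test (14) decides whether the separation loss is bounded independently of both the number of receivers and the span. When the test holds, separation determines the optimal joint coding rate of every instance up to a factor depending only on the source and its distortion measure. For a coin of small bias $\eta$, the logarithmic growth of the loss stops at a span of about $\eta^{-2}$.

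The constant $C$ produced by our proof is large, and we have not tried to optimize it. The exact worst loss for a given biased coin remains open. It would also be of interest to classify the channel families for which (14) is the right test.
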